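\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\G}{\mathbb{G}}
\newcommand{\hG}{\hat{\mathbb{G}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Lb}{\mathcal{L}_b}
\newcommand{\sL}{\mathsf{L}}
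\newcommand{\adj}{\mathsf{H}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\range}{Im}
\newcommand{\cspan}{\overline{\mathrm{Span}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Weakly stationary processes valued in a separable Hilbert space:
a short proof of the Gramian-Cram\'er representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A centered, mean-square continuous, weakly stationary process indexed by a
locally compact Abelian group and valued in a separable Hilbert space is the
Fourier transform of a unique regular Gramian-orthogonally scattered measure.
We give a half-page proof of this known theorem, in the generality in which
Durand and Roueff state it. The scalar Bochner theorem is applied once, to the
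trace of the autocovariance, and Gramian orthogonality follows by extending the
stationarity relation from characters to indicator functions. Neither Stone's
theorem nor an operator-valued Bochner theorem is used. We also give a short
proof of the accompanying Kolmogorov isomorphism theorem, including the
completeness of the modular spectral domain and the density of simple functions
in it.
\end{abstract}

\section{Introduction}

The spectral representation of a stationary family $(X_t)_{t\in\G}$ of vectors
in a Hilbert space goes back to Kolmogorov \cite{Kol} and Cram\'er \cite{Cra}.
For a locally compact Abelian (l.c.a.) group $\G$ with dual $\hG$, it reads
\begin{equation}\label{eq:intro}
  X_t=\int\chi(t)\,\hat X(\rmd\chi)\;,\qquad t\in\G\;,
\end{equation}
where the measure $\hat X$ takes orthogonal values on disjoint Borel subsets of
$\hG$. If the $X_t$ are random variables valued in a Hilbert space $\cH_0$,
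orthogonality says that the covariance operator, or \emph{Gramian},
$[\hat X(A),\hat X(B)]$ has trace zero. To filter the process by operators one
needs the Gramian itself to vanish:
\begin{equation}\label{eq:intro-gos}
  [\hat X(A),\hat X(B)]=0\qquad\text{whenever } A\cap B=\emptyset\;.
\end{equation}
For a centered, mean-square continuous process with $\cH_0$ separable and
$[X_s,X_t]=[X_{s-t},X_0]$, exactly one regular measure satisfies
\eqref{eq:intro} and \eqref{eq:intro-gos}. This is the \emph{Gramian-Cram\'er
representation theorem}, the main theorem of Durand and Roueff \cite{DR}. Its
existence part belongs to the theory developed by Kallianpur, Mandrekar, Salehi
and Kakihara \cite{KM,MS,Kak}, and uniqueness is added in \cite{DR}. See
\cite{Bin} for a survey.

The proofs known to us follow two routes. The first, taken in
\cite[Section~4.2]{Kak} and \cite{DR}, extends the lag operators to the Hilbert
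module generated by the process, applies a module version of Stone's theorem,
and evaluates the resulting projection-valued measure at $X_0$. For uniqueness,
\cite{DR} proves a Fubini theorem for stochastic and Bochner integrals. The
second route begins by representing the autocovariance by an operator-valued
measure. For $\G=\mathbb Z$, van Delft and Eichler prove an operator-valued
Herglotz theorem \cite[Theorem~3.7]{vDE}, and then obtain $\hat X$ from an
isometry on the $L^2$ space of the trace of that measure
\cite[Theorem~4.4]{vDE}. Panaretos and Tavakoli \cite{PT} had used this isometry
under a summability condition. Operator-valued Bochner theorems also underlie
the results on $\mathbb R^d$ in \cite{GP,SSH}.

Both routes construct an operator-valued measure before $\hat X$. We show that
this construction can be left out. The proof has three steps.
\begin{enumerate}[label=Step~\arabic*),leftmargin=*]
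\item Apply the scalar Bochner theorem to $t\mapsto\Tr[X_t,X_0]$. This gives a
  measure $\mu$ and an isometry $J$ on $L^2(\mu)$ that sends
  $\chi\mapsto\chi(t)$ to $X_t$. Put $\hat X(A)=J\one_A$.
\item Read stationarity as the identity
  \begin{equation}\label{eq:intro-key}
    [Ju,Jv]=[J(u\bar v),X_0]
  \end{equation}
  for characters $u,v$, and extend it by continuity to bounded functions. For
  indicators of disjoint sets $u\bar v=0$, which gives \eqref{eq:intro-gos}.
\item For uniqueness, note that any other regular representing measure defines
  the same isometry.
\end{enumerate}
No lag operator, module theory or interchange of integrals is involved, and the
operator-valued Bochner formula for the process becomes a corollary.

Step~1 is the classical construction of Kolmogorov and Cram\'er, and its use in
\cite{PT,vDE} is the closest earlier work. Extending an identity one variable at
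a time is also a familiar device, used for the multiplicativity of the Borel
functional calculus \cite[Chapter~12]{RudFA}. Our contribution is to notice that
\eqref{eq:intro-key} replaces the operator-valued theory. We have not seen this
shortcut elsewhere, though for \cite{KM,MS,Kak} we rely on the accounts in
\cite{DR,Bin}.

In \cite{DR} the representation is completed by the \emph{Kolmogorov isomorphism
theorem}, which identifies the module generated by the process with a space of
functions whose values are possibly unbounded operators. The hard points are the
completeness of this space and the density of bounded-operator-valued functions
in it, for which \cite{DR} refers to \cite{MS,Kak}. We prove each in one
paragraph. The applications in \cite{DR} to filter inversion and principal
components are not revisited.

Section~\ref{sec:def} fixes the notation and states the scalar results that we
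use. Section~\ref{sec:int} concerns operator-valued integrands and is needed only
for the isomorphism theorem. The main statements are in Section~\ref{sec:main}
and the proofs in Section~\ref{sec:proofs}. The proof of the representation
theorem, in Section~\ref{sec:proofs-main}, depends on Section~\ref{sec:def}
alone.

\tableofcontents

\section{Definitions and notation}\label{sec:def}

\subsection{Operators and Gramians}

Hilbert spaces are complex, with scalar products linear in the first variable,
and $\cH_0,\cG_0$ are always separable. We write $\Lb$, $\cS_1$ and $\cS_2$ for
bounded, trace-class and Hilbert--Schmidt operators, with norms $\norm{\cdot}$,
$\norm{\cdot}_1$ and $\norm{\cdot}_2$. The adjoint of $Q$ is $Q^\adj$, and
$(x\otimes y)z=\ip{z}{y}x$.

Fix a probability space, and let $\cM(\cH_0)$ be the Hilbert space of centered
square-integrable $\cH_0$-valued random variables, with
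$\ip{Y}{Z}=\mathbb E\ip{Y}{Z}_{\cH_0}$. The \emph{Gramian}
$[Y,Z]=\mathbb E(Y\otimes Z)\in\cS_1(\cH_0)$ is sesquilinear and satisfies
\begin{equation}\label{eq:gram}
  \Tr[Y,Z]=\ip{Y}{Z}\;,\qquad
  \norm{[Y,Z]}_1\le\norm{Y}\,\norm{Z}\;,\qquad
  [QY,TZ]=Q[Y,Z]T^\adj
\end{equation}
for $Q,T\in\Lb(\cH_0,\cG_0)$. The inequality follows from
$\norm{x\otimes y}_1=\norm{x}\,\norm{y}$ and Cauchy--Schwarz.

\subsection{Orthogonally and Gramian-orthogonally scattered measures}
\label{sec:os}

\begin{definition}[O.s.\ and g.o.s.\ measures]
Let $(\Lambda,\cA)$ be a measurable space. A countably additive map
$W:\cA\to\cM(\cH_0)$ is \emph{orthogonally scattered} (o.s.) if
$\ip{W(A)}{W(B)}=0$ for all disjoint $A,B$. It is \emph{Gramian-orthogonally
scattered} (g.o.s.) if $[W(A),W(B)]=0$ for all disjoint $A,B$.
\end{definition}

If $W$ is o.s., then $\mu_W(A)=\norm{W(A)}^2$ is a finite measure and
$\ip{W(A)}{W(B)}=\mu_W(A\cap B)$. The integral $u\mapsto\int u\,\rmd W$ is the
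unique linear isometry $L^2(\mu_W)\to\cM(\cH_0)$ that sends each $\one_A$ to
$W(A)$.

A g.o.s.\ measure is o.s., by taking traces. Its \emph{intensity operator
measure} $\nu_W(A)=[W(A),W(A)]$ satisfies $[W(A),W(B)]=\nu_W(A\cap B)$ and
$\norm{\nu_W(A)}_1=\Tr\nu_W(A)=\mu_W(A)$. Thus $\nu_W$ is a \emph{trace-class
positive operator-valued measure} (p.o.v.m.): its values are positive
trace-class operators, and it is countably additive in trace norm.

A finite non-negative Borel measure $\mu$ is \emph{regular} if, for each Borel
set $A$ and $\epsilon>0$, there are a compact $C$ and an open $U$ with
$C\subset A\subset U$ and $\mu(U\setminus C)\le\epsilon$. A complex measure is
regular if its variation is, and an o.s.\ or g.o.s.\ measure $W$ is regular if
$\mu_W$ is.

\subsection{Scalar Fourier analysis}

Let $(\G,+)$ be a (Hausdorff) l.c.a.\ group. No countability assumption is made
on it. For $t\in\G$ define $\rme_t(\chi)=\chi(t)$ on $\hG$, so that
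$\rme_s\overline{\rme_t}=\rme_{s-t}$. We use the following textbook facts
\cite[Theorems~1.4.3 and~1.3.6]{Rud}.

\begin{theorem}[Scalar Bochner and uniqueness theorems]\label{thm:bochner}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{it:exist} Let $\gamma:\G\to\mathbb C$ be continuous and non-negative
  definite, that is, $\sum_{i,j}a_i\overline{a_j}\gamma(t_i-t_j)\ge0$ for all
  finite families $a_i\in\mathbb C$, $t_i\in\G$. Then there is a finite regular
  non-negative measure $\mu$ on $\hG$ with $\gamma(t)=\int\rme_t\,\rmd\mu$ for
  all $t$.
\item\label{it:unique} A regular complex measure $m$ on $\hG$ with
  $\int\rme_t\,\rmd m=0$ for all $t$ is zero.
\end{enumerate}
\end{theorem}

\section{The stochastic integral of operator-valued functions}\label{sec:int}

\subsection{The space $\sL^2(\nu;\cG_0)$}

We recall the space introduced in \cite{MS}, with the conventions of \cite{DR}.
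Let $\nu$ be a trace-class p.o.v.m.\ on $(\Lambda,\cA)$ with values in
$\cS_1(\cH_0)$, and let $\mu=\Tr\nu$ be its variation. The definition uses the
density $f=\rmd\nu/\rmd\mu$. This exists because a measure of finite variation
with values in a separable dual space, here $\cS_1(\cH_0)$, has a Bochner
integrable density with respect to its variation
\cite[Section~III.3, Theorem~1]{DU}. Testing on countably many vectors and taking
traces shows that $f$ is positive with trace one outside a null set, on which we
put $f=0$. Set
\[
  r=f^{1/2}\;,\qquad\text{so that } \norm{r}_2=1\quad\mu\text{-a.e.}
\]
For each $x\in\cH_0$ the function $rx$ is measurable, since $r$ is a uniform
limit of polynomials in $f$.

\begin{definition}[Square integrability]\label{def:L2}
For each $\lambda\in\Lambda$, let $\Phi(\lambda)$ be a linear operator from a
subspace $\cD(\Phi(\lambda))$ of $\cH_0$ to $\cG_0$. The function $\Phi$ is
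\emph{$\cO$-measurable} if
\begin{enumerate}[label=(\roman*)]
\item\label{it:O1} $\{\lambda: x\in\cD(\Phi(\lambda))\}\in\cA$ for each
  $x\in\cH_0$;
\item\label{it:O2} there are functions $\Phi_n:\Lambda\to\Lb(\cH_0,\cG_0)$, with
  $\Phi_nx$ measurable for each $x\in\cH_0$, such that
  $\Phi_n(\lambda)x\to\Phi(\lambda)x$ whenever $x\in\cD(\Phi(\lambda))$.
\end{enumerate}
The space $\sL^2(\nu;\cG_0)$ consists of the $\cO$-measurable $\Phi$ such that
$\range r\subset\cD(\Phi)$ and $\Phi r\in\cS_2(\cH_0,\cG_0)$ a.e., and
\[
  \norm{\Phi}_\nu^2=\int\norm{\Phi r}_2^2\,\rmd\mu<\infty\;.
\]
Two functions $\Phi,\Psi$ are identified if $\Phi r=\Psi r$ a.e. The Gramian is
$[\Phi,\Psi]_\nu=\int(\Phi r)(\Psi r)^\adj\,\rmd\mu$.
\end{definition}

These integrals make sense. Indeed, if $(b_k)$ is an orthonormal basis of
$\cH_0$, then $\Phi rx=\lim_n\sum_k\ip{rx}{b_k}\Phi_nb_k$ outside a fixed null
set. So the matrix entries of $\Phi r$, which are its coordinates in the
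separable Hilbert space $\cS_2$, are measurable.

Sums are defined on the intersection of the domains, and $\Lb(\cG_0)$ acts by
left multiplication. By Cauchy--Schwarz,
$\norm{[\Phi,\Psi]_\nu}_1\le\norm{\Phi}_\nu\norm{\Psi}_\nu$. A \emph{simple
function} is a finite sum of terms $\one_AQ$ with $A\in\cA$ and
$Q\in\Lb(\cH_0,\cG_0)$. The next two results are due to Mandrekar and Salehi
\cite{MS}. We prove them in Section~\ref{sec:proofs-int}.

\begin{proposition}\label{prop:L2}
For every trace-class p.o.v.m.\ $\nu$, the space $\sL^2(\nu;\cG_0)$ is complete
and the simple functions are dense in it.
\end{proposition}

\subsection{Integration against a g.o.s.\ measure}

For a g.o.s.\ measure $W:\cA\to\cM(\cH_0)$, put
\[
  \cH^{W,\cG_0}=\cspan\{QW(A): Q\in\Lb(\cH_0,\cG_0),\ A\in\cA\}
  \subset\cM(\cG_0)\;.
\]
A linear bijection is \emph{Gramian-unitary} if it preserves Gramians and
commutes with the action of $\Lb(\cG_0)$.

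\begin{corollary}\label{cor:int}
There is a unique Gramian-unitary operator
$I_W:\sL^2(\nu_W;\cG_0)\to\cH^{W,\cG_0}$ such that $I_W(\one_AQ)=QW(A)$ for all
$A\in\cA$ and $Q\in\Lb(\cH_0,\cG_0)$. It satisfies
\begin{equation}\label{eq:scalar}
  I_W(uQ)=Q\int u\,\rmd W\;,\qquad u\in L^2(\mu_W)\;.
\end{equation}
\end{corollary}

One writes $\int\Phi\,\rmd W$ for $I_W(\Phi)$.

\begin{remark}
In \cite{DR} the integral of a scalar function $u$ is defined as $I_W(u\,\Id)$.
Since $\norm{u\,\Id}_{\nu_W}=\norm{u}_{L^2(\mu_W)}$, this is an isometry on
$L^2(\mu_W)$ sending $\one_A$ to $W(A)$. It is therefore the integral of
Section~\ref{sec:os}.
\end{remark}

\section{Spectral representation of a weakly stationary process}\label{sec:main}

\subsection{The Gramian-Cram\'er representation}

\begin{definition}[Weak stationarity]\label{def:stat}
A family $X=(X_t)_{t\in\G}$ in $\cM(\cH_0)$ is a \emph{centered weakly stationary
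process} if, with $\Gamma(t)=[X_t,X_0]$,
\begin{equation}\label{eq:stat}
  [X_s,X_t]=[X_{s-t},X_0]\;,\qquad s,t\in\G\;,
\end{equation}
and $\gamma=\Tr\Gamma$ is continuous on $\G$.
\end{definition}

\begin{remark}
The definition in \cite{DR} asks that $t\mapsto\Tr(Q\Gamma(t))$ be continuous for
every $Q\in\Lb(\cH_0)$, whereas we keep only $Q=\Id$. The two definitions are
equivalent. Indeed, $\norm{X_s-X_t}^2=2\gamma(0)-2\operatorname{Re}\gamma(s-t)$,
so continuity of $\gamma$ makes $X$ mean-square continuous, and then $\Gamma$ is
continuous in trace norm by \eqref{eq:gram}.
\end{remark}

\begin{theorem}[Gramian-Cram\'er representation]\label{thm:main}
Let $\G$ be an l.c.a.\ group, $\cH_0$ a separable Hilbert space and
$X=(X_t)_{t\in\G}$ a centered weakly stationary $\cH_0$-valued process. There is
a regular g.o.s.\ measure $\hat X$ on the Borel sets of $\hG$, with values in
$\cM(\cH_0)$, such that
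\begin{equation}\label{eq:rep}
  X_t=\int\chi(t)\,\hat X(\rmd\chi)\qquad\text{for all } t\in\G\;.
\end{equation}
It is the only regular o.s.\ measure, and hence the only regular g.o.s.\ measure,
that satisfies \eqref{eq:rep}.
\end{theorem}

The proof is in Section~\ref{sec:proofs-main}. The following example shows that
Gramian orthogonality is not contained in the scalar theory that we quote.

\begin{example}
Take $\G=\mathbb Z$, $\cH_0=\mathbb C^2$ and $X_t=(\xi,(-1)^t\xi)$, with $\xi$
centered of variance one. Then $\ip{X_s}{X_t}=1+(-1)^{s-t}$ depends only on
$s-t$, and \eqref{eq:rep} holds for the o.s.\ measure with atoms $(\xi,0)$ and
$(0,\xi)$ at the frequencies $0$ and $\pi$. The Gramian of these atoms is not
zero. Here \eqref{eq:stat} fails, although its two sides have the same trace.
\end{example}

The intensity operator measure $\nu_X=\nu_{\hat X}$ is called the \emph{spectral
operator measure} of $X$.

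\begin{corollary}[Operator-valued Bochner formula]\label{cor:bochner}
Under the assumptions of Theorem~\ref{thm:main}, $\nu_X(A)=[\hat X(A),X_0]$ for
every Borel set $A$, and $\Gamma(t)=\int\chi(t)\,\nu_X(\rmd\chi)$ for every
$t\in\G$.
\end{corollary}

\subsection{The modular time and spectral domains}

The $\cG_0$-valued \emph{modular spectral domain} of $X$ is
$\sL^2(\nu_X;\cG_0)$, and its \emph{modular time domain} is
\[
  \cH^{X,\cG_0}=\cspan\{QX_t: Q\in\Lb(\cH_0,\cG_0),\ t\in\G\}
  \subset\cM(\cG_0)\;.
\]

\begin{theorem}[Kolmogorov isomorphism]\label{thm:kolmogorov}
Under the assumptions of Theorem~\ref{thm:main}, let $\cG_0$ be a separable
Hilbert space. Then $\cH^{X,\cG_0}=\cH^{\hat X,\cG_0}$, and
$\Phi\mapsto\int\Phi\,\rmd\hat X$ is a Gramian-unitary operator from
$\sL^2(\nu_X;\cG_0)$ onto $\cH^{X,\cG_0}$ that sends $\rme_tQ$ to $QX_t$.
\end{theorem}

\section{Postponed proofs}\label{sec:proofs}

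\subsection{Proofs of Section~\ref{sec:int}}\label{sec:proofs-int}

The embedding $\Phi\mapsto\Phi r$ used below is standard; see \cite{Ros} for
matrices and \cite{MS,DR} for operators. We find its range by an orthogonality
argument and the Riesz--Fischer subsequence argument, without inverting or
diagonalizing $r$.

\begin{proof}[\bf Proof of Proposition~\ref{prop:L2}]
By definition, $\Phi\mapsto\Phi r$ is a linear isometry from $\sL^2(\nu;\cG_0)$
into the Hilbert space $\cE=L^2(\mu;\cS_2(\cH_0,\cG_0))$. Let $\cR$ be the
closure of the image of the simple functions. Both assertions follow once we show
that the range of the isometry is $\cR$.

\emph{The range lies in $\cR$.} Let $\Phi\in\sL^2(\nu;\cG_0)$ and
$K\in\cR^\perp$. For $A\in\cA$, $x\in\cH_0$ and $y\in\cG_0$,
\[
  0=\ip{K}{\one_A(y\otimes x)r}_{\cE}=\int_A\ip{Krx}{y}\,\rmd\mu\;.
\]
Letting $x,y$ run through countable dense sets gives $Kr=0$ a.e. So at almost
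every point $K$ vanishes on $\overline{\range r}=(\ker r)^\perp$, while $\Phi r$
vanishes on $\ker r$. Two such operators are orthogonal in $\cS_2$. Hence
$\ip{K}{\Phi r}_{\cE}=0$, and $\Phi r\in\cR^{\perp\perp}=\cR$.

\emph{The range contains $\cR$.} Let $K\in\cR$. Choose simple functions $\Phi_n$
with $\Phi_nr\to K$ in $\cE$ and, after passing to a subsequence, a.e.\ in
$\cS_2$. Define
\[
  \Phi(\lambda)x=\lim_n\Phi_n(\lambda)x\;,
\]
with domain the subspace of those $x$ for which the limit exists.
Condition~\ref{it:O2} of Definition~\ref{def:L2} holds by construction, and
Condition~\ref{it:O1} holds because the set on which a sequence of measurable
functions is Cauchy is measurable. For almost every $\lambda$ we have
$\Phi_n(\lambda)r(\lambda)x\to K(\lambda)x$ for all $x$. Thus
$\range r\subset\cD(\Phi)$ and $\Phi r=K$ a.e., so $\Phi$ belongs to
$\sL^2(\nu;\cG_0)$ and is mapped to $K$.
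\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:int}]
This is the usual isometric extension. By \eqref{eq:gram},
\[
  [\one_AQ,\one_BT]_{\nu_W}=Q\,\nu_W(A\cap B)\,T^\adj=[QW(A),TW(B)]\;.
\]
Taking traces shows that $\one_AQ\mapsto QW(A)$ defines a linear isometry on
simple functions. It preserves Gramians and commutes with $\Lb(\cG_0)$. By
Proposition~\ref{prop:L2} it has a unique continuous extension to
$\sL^2(\nu_W;\cG_0)$. The extension keeps these properties, and its range is
closed, hence equal to $\cH^{W,\cG_0}$. Finally, \eqref{eq:scalar} holds for
simple $u$, and both sides are continuous in $u$ because
$\norm{uQ}_{\nu_W}\le\norm{Q}\,\norm{u}_{L^2(\mu_W)}$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:main}}\label{sec:proofs-main}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
\emph{Step 1: construction.} The trace of \eqref{eq:stat} is
$\ip{X_s}{X_t}=\gamma(s-t)$, so the continuous function $\gamma$ is non-negative
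definite. Theorem~\ref{thm:bochner}\ref{it:exist} gives a finite regular measure
$\mu$ on $\hG$ such that
\[
  \ip{X_s}{X_t}=\int\rme_{s-t}\,\rmd\mu=\ip{\rme_s}{\rme_t}_{L^2(\mu)}\;.
\]
The $\rme_t$ span a dense subspace of $L^2(\mu)$: if $g$ is orthogonal to all of
them, the regular complex measure $\bar g\,\rmd\mu$ is zero by
Theorem~\ref{thm:bochner}\ref{it:unique}. Hence there is a linear isometry
$J:L^2(\mu)\to\cM(\cH_0)$ with $J\rme_t=X_t$. Put $\hat X(A)=J\one_A$. This is an
o.s.\ measure with $\mu_{\hat X}=\mu$ and $\int u\,\rmd\hat X=Ju$, so it is
regular and satisfies \eqref{eq:rep}.

\emph{Step 2: Gramian orthogonality.} We claim that, for all bounded Borel
functions $u,v$ on $\hG$,
\begin{equation}\label{eq:key}
  [Ju,Jv]=[J(u\bar v),X_0]\;.
\end{equation}
For $u=\rme_s$ and $v=\rme_t$ this is \eqref{eq:stat}. Both sides are
sesquilinear. When one of $u,v$ is fixed, both sides are continuous in the other
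for the $L^2(\mu)$ norm, by \eqref{eq:gram} and because multiplication by a
bounded function is continuous on $L^2(\mu)$. By density, \eqref{eq:key} extends
first to all bounded $u$ with $v=\rme_t$, and then to all bounded $v$. Taking
$u=\one_A$ and $v=\one_B$ with $A\cap B=\emptyset$ gives
$[\hat X(A),\hat X(B)]=0$.

\emph{Step 3: uniqueness.} Let $W$ be a regular o.s.\ measure with
$X_t=\int\rme_t\,\rmd W$ for all $t$. By isometry,
$\int\rme_t\,\rmd\mu_W=\ip{X_t}{X_0}=\int\rme_t\,\rmd\mu$, so $\mu_W=\mu$ by
Theorem~\ref{thm:bochner}\ref{it:unique}. The isometries $u\mapsto\int u\,\rmd W$
and $J$ are then both defined on $L^2(\mu)$ and agree on the $\rme_t$. Hence they
are equal, and $W(A)=J\one_A=\hat X(A)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:bochner}]
The first formula is \eqref{eq:key} with $u=v=\one_A$. By linearity and uniform
approximation, it gives $\int u\,\rmd\nu_X=[Ju,X_0]$ for every bounded Borel
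function $u$. Take $u=\rme_t$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:kolmogorov}]
The characters $\rme_t$ and the indicators $\one_A$ each span a dense subspace of
$L^2(\mu)$. So the families $(X_t)$ and $(\hat X(A))$ have the same closed linear
span, namely $\range J$. Since $Y\mapsto QY$ is continuous, $\cH^{X,\cG_0}$ and
$\cH^{\hat X,\cG_0}$ both equal
$\cspan\{QY: Q\in\Lb(\cH_0,\cG_0),\ Y\in\range J\}$. Now apply
Corollary~\ref{cor:int} to $W=\hat X$, with $u=\rme_t$ in \eqref{eq:scalar}.
\end{proof}

\end{document}
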